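# Joint Off-Grid CSIT Recovery with Asymptotically Optimal Pilot Length for FDD Multi-user Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint sparsity model of Rao and Lau, each of $K$ users has $N$ antennas and at most $s$ paths, of which at least $s_c$ are common to all users. We ask how many extra pilots an efficient base station needs because it does not know the common directions. For continuous angles, the answer is none, to first order. We show that the identifiability threshold is $s+(s-s_c+s_c/K)/(2N)$ pilots, and that $T_g=s+(s-s_c)/(2N)$ pilots are necessary even when the common directions are revealed. We then give an algorithm that almost surely recovers all channels from $T_g+O(s/\sqrt{\log s})$ noiseless pilots without this knowledge. For fixed $N$ it uses polynomially many arithmetic operations and combines only $O(\log s)$ users at a time. For single-antenna users sharing four fifths of their paths, the pilot length falls from the $1.5s$ of existing algebraic methods to the optimal $(1.1+o(1))s$.

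## I. Introduction

In a frequency-division duplexing (FDD) massive MIMO system, the base station (BS) acquires channel state information at the transmitter (CSIT) by broadcasting $T$ pilots and collecting feedback. Rao and Lau [1] proposed that users return their raw observations, so that the BS can exploit scatterers that they share. Their algorithm finds the common support by a vote and then completes each user's support separately.

This suggests a question. **Can a polynomial-time BS make do with as few pilots as a BS that is told the common support?** On the angular grid of [1], exhaustive search already identifies each generic channel from $s+1$ noiseless pilots [2]. We therefore let the angles be continuous, as in later versions of the model [3]. Unknown angles then consume measurements. There are two difficulties.

- **How to pool users without pooling their individual paths.** Put $r=s-s_c$. The block Prony method [4], with forward-backward smoothing [5], treats the $u=s_c+\ell r$ paths of $\ell$ users as one support. It has $2N\ell(T-u)$ equations for $u$ unknowns, so it needs
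$$T\ \ge\ s+\frac r{2N}+\min_{\ell\ge1}\Big[(\ell-1)r+\frac{s_c}{2N\ell}\Big].\tag{1}$$
This is the best polynomial-time bound we know of, and it gains nothing from pooling unless $s_c>4Nr$. The analogous decoders for interleaved Reed–Solomon codes [6], [7] also pay for the union of the supports. The atomic norm methods of [8] and [9] assume, respectively, a fully common support and a common component with identical gains. Recent Reed–Solomon decoders that reach capacity [10] need a known finite set of locations.

- **How to extract a channel from a lifted linear system.** Products of unknown functions have been used as new unknowns in [11]–[13]. The strongest decoding radii in that line rest on an unproved algebraic independence hypothesis [12], or on the conjecture that the smallest solution is the desired one [13].

In this paper we replace the minimum in (1) by $o(s)$, and show that the remaining terms are necessary. Section III lifts the feedback to products with at most one factor per user. The number of factors concentrates, as in Roth's work on Diophantine approximation [14], so the long products can be dropped. This lowers the cost of the common paths.

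To extract a channel, we differentiate the solution space with respect to the path gains. This adapts the idea behind the Grauert–Mülich theorem [15], and it gives a formula that stays correct when spurious solutions exist. Section IV establishes optimality by a dimension count in the manner of Wax and Ziskind [16], and treats high SNR. Section V evaluates the bounds.

*Notations:* $[K]=\{1,\dots,K\}$, and a bar denotes complex conjugation. The degree of a rational function is that of its numerator minus that of its denominator, and $\deg0=-\infty$. Running time counts exact arithmetic operations and zero tests.

## II. System Model

### A. Multi-user Massive MIMO System

The BS has a uniform linear array of $M\ge2s$ antennas. It sends $\mathbf X\in\mathbb C^{M\times T}$, where $T\le M$. User $i\in[K]$ returns
$$\mathbf Y_i=\mathbf H_i\mathbf X+\mathbf N_i\in\mathbb C^{N\times T}.$$
Our scheme uses $\mathbf X=\sqrt P\,\mathbf X_0$, where $\mathbf X_0$ consists of the first $T$ columns of the identity. The noise is zero and $P=1$, except in Corollary 2, where the noise is standard complex Gaussian.

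### B. Joint Channel Sparsity Model

We represent an angle by a point $\theta$ of the unit circle, with steering vector $\mathbf a(\theta)=(1,\theta,\dots,\theta^{M-1})$.

**Definition 1 (Joint Sparse Off-Grid Channel).** The channels are
$$\mathbf H_i=\sum_{\theta\in\Omega_i}\mathbf c_{i\theta}\,\mathbf a(\theta),\qquad \mathbf c_{i\theta}\in\mathbb C^{N\times1}\setminus\{0\},$$
where $|\Omega_i|\le s$ and $\Omega_c=\bigcap_i\Omega_i$ has at least $s_c$ elements.

Unless stated otherwise, the supports are fixed, arbitrary and unknown, and the gains have a joint density. No angular separation or independence of gains is assumed. As in [1], $K_o$ bounds the number of users that share an angle outside $\Omega_c$. Up to normalization, the model of [1] is the case of Gaussian gains and $\theta^M=1$.

**Problem 1 (Exact Joint CSIT Recovery).** Given $s$, $s_c$ and $\mathbf Y_1,\dots,\mathbf Y_K$, compute $\mathbf H_1,\dots,\mathbf H_K$.

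> **Challenge 1:** Solve Problem 1 in polynomial time with $T$ close to $T_g=s+r/(2N)$.

## III. Joint CSIT Recovery Algorithm Design

Put $\nu=2N$. For $m\in[N]$, let $y_{im}(t)$, $0\le t<T$, be row $m$ of $\mathbf Y_i$, and set $y_{i,N+m}(t)=\overline{y_{im}(T-1-t)}$. Each user then has $\nu$ sequences
$$y_{im}(t)=\sum_{\theta\in\Omega_i}b_{im\theta}\,\theta^t,\qquad m\in[\nu].\tag{2}$$
Their *amplitudes* are $b_{im\theta}=\mathbf c_{i\theta}(m)$ and $b_{i,N+m,\theta}=\theta^{1-T}\overline{\mathbf c_{i\theta}(m)}$ for $m\in[N]$. Define
$$f_{im}(z)=\sum_{\theta\in\Omega_i}\frac{b_{im\theta}}{z-\theta},\qquad g_{im}(z)=\sum_{t=0}^{T-1}y_{im}(t)z^{-t-1}.$$
The BS knows $g_{im}$, and expansion at infinity gives
$$\deg(f_{im}-g_{im})\le-T-1.\tag{3}$$

### A. The Lifted Linear System

Fix integers $1\le k\le L$ and a group of $L$ users, labelled $1,\dots,L$. Let $A$ be the commutative $\mathbb C$-algebra generated by symbols $e_{im}$, for $i\in[L]$ and $m\in[\nu]$, subject to two rules:

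- $e_{im}e_{im'}=0$ for all $i,m,m'$, including $m=m'$;
- every monomial of degree greater than $k$ is zero.

The nonzero monomials $\alpha$ form a basis. Write $|\alpha|$ for the degree of $\alpha$. The number of these monomials and their mean degree are
$$n=\sum_{j=0}^k\binom Lj\nu^j,\qquad \mu=\frac1n\sum_{j=0}^k j\binom Lj\nu^j.\tag{4}$$

Let $A[z]$ and $A(z)$ consist of the sums $v=\sum_\alpha v_\alpha(z)\,\alpha$ with polynomial and rational coefficients, respectively. Let $\pi_{im}v$ be the sum of those terms of $v$ that contain $e_{im}$. Define
$$\operatorname{wdeg}v=\max_\alpha\big(\deg v_\alpha+(T+1)|\alpha|\big),\qquad G=\prod_{i=1}^L\Big(1+\sum_m g_{im}e_{im}\Big).$$
The inverse of $G$ is obtained by negating every $g_{im}$. For $d\ge0$, put
$$W_d=\{v\in A[z]:\operatorname{wdeg}(G^{-1}v)\le d\},\qquad V_d=\operatorname{span}_{\mathbb C(z)}W_d.$$

The coefficients of $G$ have degree at most zero, so those of any $v\in W_d$ have degree at most $d$. Hence $W_d$ is the kernel of a matrix $\mathbf B_d$ with $n(d+1)$ columns. Its rows state that the coefficient of $z^j$ in $(G^{-1}v)_\alpha$ vanishes for $d-(T+1)|\alpha|<j\le d$. Its entries are polynomials in the samples (2).

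### B. Proposed Algorithm

*Algorithm 1 (Extraction of One User)*

**Input:** the sequences of $L$ users, and integers $k$ and $D$.

- **Step 1** (*Linear Systems*): Compute bases of $W_D,\dots,W_{D+k}$.
- **Step 2** (*Search*): Find $d\in\{D,\dots,D+k-1\}$, a basis vector $v$ of $W_d$, and a pair $(i,m)$ with $e_{im}v\notin V_{d+1}$. Report failure if there are none.
- **Step 3** (*Extraction*): Choose a $\mathbb C(z)$-linear functional $\lambda$ that vanishes on $V_{d+1}$ but not on $e_{im}v$. Return $i$ and the monic reduced denominator of
$$\lambda(\pi_{im}v)\big/\lambda(e_{im}v).\tag{5}$$

We will show that (5) equals $f_{im}$. Its denominator is then $p_i(z)=\prod_{\theta\in\Omega_i}(z-\theta)$.

*Algorithm 2 (Joint CSIT Recovery)*

- **Step 1** (*Joint Extraction*): While at least $L$ users remain, apply Algorithm 1 to the first $L$ of them, with $D=ks_c+Lr$. Record the returned polynomial $p_i$ and remove user $i$.
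- **Step 2** (*Common Support*): Compute the monic greatest common divisor $q(z)=\sum_jq_jz^j$ of the recorded polynomials.
- **Step 3** (*Remaining Users*): For each remaining user, form the sequences $\sum_jq_jy_{im}(t+j)$, of length $T-\deg q$. Apply Algorithm 1 with this length in place of $T$, with $L=k=1$, and with $D=s-\deg q$. Let $p_i$ be $q$ times the output.
- **Step 4** (*Extrapolation*): Extend each row of $\mathbf Y_i$ to length $M$ by the linear recurrence with characteristic polynomial $p_i$. Output the resulting matrix $\mathbf H_i^e$.

### C. Analysis of the Recovery Probability

**Theorem 1 (Exact Recovery).** Suppose that $K\ge K_o+L$ and
$$T>\frac{ks_c+Lr}{\mu}.\tag{6}$$
Then, with probability one, Algorithm 2 returns $\mathbf H_i^e=\mathbf H_i$ for all $i$. It uses $K\cdot\operatorname{poly}(n,T)+O(KNMs)$ operations.

*Proof:* See Appendix A.

**Remark 1 (Interpretation of Theorem 1).** The numerator of (6) counts poles. A common path is counted $k$ times although all $L$ users see it. Most monomials have degree near $\nu L/(\nu+1)$, so choosing $k$ there barely lowers $\mu$. For large $L$, a common path then costs about one pilot and an individual path about $1+1/\nu$.

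## IV. Pilot Length in Multi-user Massive MIMO Systems

> **Challenge 2:** Compare (6) with the best that any pilot matrix and any decoder can achieve.

### A. The Identifiability Threshold

**Theorem 2 (Identifiability).** Let
$$T_K=s+\frac{r+s_c/K}{2N}.$$

**(a)** If $T>T_K$ and $\mathbf X=\mathbf X_0$, then with probability one the true channels are the only ones satisfying Definition 1 that produce the feedback.

**(b)** Draw $s_c$ common angles, $r$ further angles for each user, and all gains from a joint density. If $T<T_K$, then for every fixed $\mathbf X$, every measurable decoder solves Problem 1 with probability zero. If $T<T_g$, this holds even when the common angles are given to the decoder.

*Proof:* See Appendix B.

### B. Pilot Length of the Proposed Algorithm

**Corollary 1 (Pilot Length w.r.t. $L$).** With $k=\lceil 2NL/(2N+1)\rceil$, condition (6) holds whenever
$$T>\frac{T_g+s_c/L}{1-(2NL)^{-1/2}}.\tag{7}$$
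In particular, fix $N$, let $s\ge2$, and suppose that $K\ge K_o+\lceil\log_{2N+1}s\rceil$. Then Problem 1 is solved almost surely, in polynomial time, with
$$T=s+\frac{s-s_c}{2N}+O\Big(\frac{s}{\sqrt{\log s}}\Big).$$

*Proof:* See Appendix C.

**Remark 2 (Interpretation of Corollary 1).** The channels in Theorem 2(b) allow $K_o=1$. So no guarantee covering all supports can improve the leading terms, even with unlimited computation, another pilot matrix, and knowledge of $\Omega_c$. By comparison, (1) exceeds $T_g$ by at least $\min\{r,s_c/(2N)\}$. To come within a factor $1+\varepsilon$ of $T_g$, groups of $O(\varepsilon^{-2})$ users suffice, whatever $s$ and $M$ are.

**Corollary 2 (CSIT Quality w.r.t. $P$).** Let $\mathbf H$ and $\mathbf N$ stack the matrices of all users.

**(a)** Under the assumptions of Theorem 1, run Algorithm 2 on the noisy data $\mathbf Y_i/\sqrt P$, replacing each test $x=0$ by $|x|\le P^{-1/4}$. For almost every choice of gains there is a finite $C(\mathbf H)$ such that
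$$\Pr\Big(\|\mathbf H^e-\mathbf H\|_F\le C(\mathbf H)\,\|\mathbf N\|_F/\sqrt P\Big)\to1\qquad(P\to\infty).$$

**(b)** In the setting of Theorem 2(b), with $T<T_K$ and pilots $\sqrt P\,\widetilde{\mathbf X}$ for a fixed $\widetilde{\mathbf X}$, no estimator converges to $\mathbf H$ in probability as $P\to\infty$.

*Proof:* See Appendix D.

## V. Numerical Comparison

The table lists the smallest integer $T$ satisfying each bound, for $N=1$, $s=100$, $K=100$ and $K_o=1$. The entries are evaluations of the formulas, not simulations.

| Method | $s_c=70$ | $s_c=80$ | $s_c=90$ |
|---|---|---|---|
| Forward-backward Prony, each user alone | 150 | 150 | 150 |
| Block Prony, best group size, by (1) | 150 | 150 | 138 |
| Algorithm 2, $L=3$, $k=2$ ($\mu=30/19$) | 146 | 140 | 134 |
| Algorithm 2, $L=6$, $k=4$ ($\mu=1572/473$) | 139 | 133 | 127 |
| Identifiability, Theorem 2 | 116 | 111 | 106 |

In these cases groups of three users already improve on (1), although the approach to the threshold is slow.

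## VI. Conclusion

For continuous angles, not knowing the common scatterers costs a polynomial-time BS only $o(s)$ pilots, provided that $K-K_o$ is at least logarithmic in $s$. The optimal pilot length is $s+(s-s_c)/(2N)$ to first order.

The algorithm's cost is exponential in $L$, and we have not shown that $T_K$ is attainable in polynomial time for bounded $K$. Theorem 2 leaves the case $T=T_K$ undecided. The constant in Corollary 2 depends on the channel, so we give no uniform guarantee at a fixed SNR.

## Appendix

### A. Proof of Theorem 1

Fix a group of $L$ users and their supports. In Lemmas 1–3, the amplitudes in (2) are arbitrary complex numbers. Put
$$F=\prod_{i=1}^L\Big(1+\sum_mf_{im}e_{im}\Big).$$
The weighted degree satisfies
$$\operatorname{wdeg}(uv)\le\operatorname{wdeg}u+\operatorname{wdeg}v,\qquad \operatorname{wdeg}(u+v)\le\max(\operatorname{wdeg}u,\operatorname{wdeg}v).$$
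By (3), both $G^{-1}F=\prod_i\big(1+\sum_m(f_{im}-g_{im})e_{im}\big)$ and its inverse have weighted degree at most zero. Therefore
$$\delta(v):=\operatorname{wdeg}(F^{-1}v)=\operatorname{wdeg}(G^{-1}v)\qquad(v\in A(z)),\tag{8}$$
and $W_d=\{v\in A[z]:\delta(v)\le d\}$.

**Lemma 1 (Pole Count).** If $D=ks_c+Lr$, then $F\in V_D$.

*Proof:* Let $L_\theta$ be the number of users in the group whose support contains $\theta$. Every coefficient of $F$ is a product of at most $k$ functions $f_{im}$ from distinct users, and these have simple poles. Thus $QF\in A[z]$ for $Q=\prod_\theta(z-\theta)^{\min(k,L_\theta)}$.

We have $\sum_\theta L_\theta\le Ls$, and $L_\theta=L$ for at least $s_c$ angles. Hence
$$\delta(QF)=\deg Q\le Ls-(L-k)s_c=D.\qquad\blacksquare$$

**Lemma 2 (The Search Succeeds).** If $F\in V_D$ and $T\mu>D$, then $e_{im}V_d\not\subseteq V_{d+1}$ for some $i,m$ and some $d$ with $D\le d<D+k$.

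*Proof:* Suppose not. Then $\alpha F\in V_{D+|\alpha|}$ for every monomial $\alpha$. Since $F$ is invertible, these $n$ elements are linearly independent over $\mathbb C(z)$.

List the monomials as $\alpha_1,\dots,\alpha_n$ by nondecreasing degree. The spaces $V_d$ are nested, so $\dim V_{D+|\alpha_j|}\ge j$. We can therefore successively choose $v_j\in W_{D+|\alpha_j|}$ that are linearly independent over $\mathbb C(z)$. The determinant $\Delta=\det\big((v_j)_\alpha\big)$ is a nonzero polynomial.

Multiplication by $G^{-1}$ is triangular with unit diagonal in the ordered monomial basis. Hence $\Delta=\det\big((G^{-1}v_j)_\alpha\big)$. The $(j,\alpha)$ entry of this matrix has degree at most $D+|\alpha_j|-(T+1)|\alpha|$. Consequently
$$0\le\deg\Delta\le nD+n\mu-(T+1)n\mu=n(D-T\mu)<0,$$
a contradiction. $\blacksquare$

Call the amplitudes *regular for $d$* if they maximize the rank of $\mathbf B_d$ among all complex amplitudes on the same supports.

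**Lemma 3 (Differentiation in the Amplitudes).** If the amplitudes are regular for $d$, then for all $i,m$ and every $v\in W_d$,
$$\pi_{im}v-f_{im}e_{im}v\in V_{d+1}.$$

*Proof:* Write $\pi,f,e,b_\theta$ for $\pi_{im},f_{im},e_{im},b_{im\theta}$.

The map $\pi$ multiplies each monomial by its exponent of $e$. Since $A$ is defined by monomial relations, $\pi$ is a $\mathbb C(z)$-linear derivation. Also $\pi F=feF$, because $e\,e_{im'}=0$ for all $m'$. It follows that
$$\pi(F^{-1}v)=F^{-1}(\pi v-fev).$$
Applying $\pi$ does not increase the weighted degree, so
$$\delta(\pi v-fev)\le d.\tag{9}$$

The element in (9) may have poles throughout $\Omega_i$. We cancel them using elements that have only one pole each.

Fix $\theta\in\Omega_i$ and replace $b_\theta$ by $b_\theta+\varepsilon$. This replaces $F^{-1}$ by $F^{-1}\big(1-\varepsilon e/(z-\theta)\big)$. For small $\varepsilon$, a largest nonzero minor of $\mathbf B_d$ stays nonzero, and regularity prevents the rank from increasing. Cramer's rule therefore gives kernel vectors $v_\varepsilon\in A[z]$, analytic in $\varepsilon$, with $v_0=v$. By (8) for the perturbed amplitudes,
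$$\operatorname{wdeg}\Big(F^{-1}\Big(1-\frac{\varepsilon e}{z-\theta}\Big)v_\varepsilon\Big)\le d.$$

This says that a fixed set of Laurent coefficients at infinity vanishes for all small $\varepsilon$. Their derivatives at $\varepsilon=0$ vanish too. With $w_\theta=\partial_\varepsilon v_\varepsilon|_{\varepsilon=0}\in A[z]$, we obtain
$$u_\theta:=w_\theta-\frac{ev}{z-\theta},\qquad\delta(u_\theta)\le d.\tag{10}$$
Thus $(z-\theta)u_\theta\in W_{d+1}$, and so $u_\theta\in V_{d+1}$.

Finally, since $f=\sum_\theta b_\theta/(z-\theta)$,
$$(\pi v-fev)-\sum_\theta b_\theta u_\theta=\pi v-\sum_\theta b_\theta w_\theta.$$
The right side lies in $A[z]$, and the left side has $\delta\le d$ by (9) and (10). This element therefore lies in $W_d\subseteq V_{d+1}$. Adding back $\sum_\theta b_\theta u_\theta$ proves the lemma. $\blacksquare$

We now prove the theorem.

*Regularity.* The amplitudes in (2) are obtained from the real and imaginary parts of the gains by an invertible complex linear substitution. A nonzero polynomial in the amplitudes is thus a nonzero polynomial in these real variables, and it is almost surely nonzero.

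Apply this to a largest minor of $\mathbf B_d$ that is not identically zero. Almost surely, the amplitudes of each of the finitely many possible groups are regular for every $d$ used, and no amplitude vanishes. The same holds for the amplitudes $b_{im\theta}\prod_{\phi\in\Omega_c}(\theta-\phi)$, $\theta\in\Omega_i\setminus\Omega_c$, which differ from the originals by fixed nonzero factors.

*Step 1.* By (6) and Lemmas 1 and 2, the search in Algorithm 1 succeeds. By Lemma 3,
$$\lambda(\pi_{im}v)=f_{im}\,\lambda(e_{im}v).$$
So (5) equals $f_{im}$, whose reduced denominator is $p_i$.

*Step 2.* Step 1 recovers $K-L+1>K_o$ supports. Their intersection is $\Omega_c$, so $q=\prod_{\theta\in\Omega_c}(z-\theta)$.

*Step 3.* Put $\rho=\nu/(\nu+1)$ and let $J\sim\operatorname{Bin}(L,\rho)$. By (4),
$$\mu=\mathbb E[J\mid J\le k]\le\min(k,\rho L).$$
Hence (6) implies $T>s_c+r/\rho=T_g$.

Put $s'=\deg q\ge s_c$. The filtered sequences have the form (2), with support $\Omega_i\setminus\Omega_c$ of size at most $s-s'$ and amplitudes $q(\theta)b_{im\theta}$. For $L=k=1$, the mean degree in (4) is $\rho$. The inequality $T>T_g$ gives $(T-s')\rho>s-s'$. Lemmas 1–3, with sparsity parameters $(s-s',0)$ in place of $(s,s_c)$, show that Algorithm 1 returns $p_i/q$.

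*Step 4.* Every row of $\mathbf H_i$ obeys the recurrence given by $p_i$, and its first $T\ge\deg p_i$ entries are known. Thus $\mathbf H_i^e=\mathbf H_i$.

*Cost.* There are $K$ calls to Algorithm 1. Since $D+k\le L(s+1)\le nT$, all matrix sizes and polynomial degrees are $\operatorname{poly}(n,T)$. Linear algebra over $\mathbb C(z)$ can be done by fraction-free elimination. Its intermediate entries are minors, so they also have degree $\operatorname{poly}(n,T)$. Denominators and $q$ are found by Euclid's algorithm. Step 4 takes $O(KNMs)$ operations. $\blacksquare$

### B. Proof of Theorem 2

**(a)** Let $U(\Omega)\subseteq\mathbb C^T$ be the span of the vectors $(1,\theta,\dots,\theta^{T-1})$, $\theta\in\Omega$. By the Vandermonde determinant, $\dim U(\Omega)=\min(T,|\Omega|)$. Since $T>s$, the feedback has a density on $\prod_iU(\Omega_i)^N$.

Suppose that different channels $\mathbf H_i'$, with supports $\Omega_i'$, satisfy Definition 1 and give the same feedback. Choose $C'\subseteq\bigcap_i\Omega_i'$ with $|C'|=s_c$.

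If $\mathbf H_i'\ne\mathbf H_i$, then $|\Omega_i\cup\Omega_i'|>T$. All $N$ rows of $\mathbf Y_i$ lie in $U(\Omega_i)\cap U(\Omega_i')$. This subspace has complex codimension $T-|\Omega_i'|\ge T-s$ in $U(\Omega_i)$. There are two cases.

- *Every user's channel differs.* The competing supports have at most $s_c+Kr$ real parameters. Each choice confines the feedback to a subspace of real codimension at least $2NK(T-s)>s_c+Kr$.
- *Some $\mathbf H_j'$ equals $\mathbf H_j$.* Since $M\ge2s$, we have $\Omega_j'=\Omega_j$, which leaves finitely many choices for $C'$. For a user $i$ whose channel differs, $\Omega_i'$ then has at most $r$ real parameters. Each choice confines $\mathbf Y_i$ to a subspace of real codimension at least $2N(T-s)>r$.

Fix the support sizes and the finite choices above. The parameters then range over an open subset of a torus, on which the subspaces have constant dimension and vary smoothly. In both cases, their union is the smooth image of a manifold of smaller dimension than the ambient space. It has measure zero.

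**(b)** Up to a null set, the angles and gains range over an open subset of $\mathbb R^a$, where $a=2NKs+Kr+s_c$. On this set the angles are distinct and the gains are nonzero. The map from parameters to channels is finite-to-one because $M\ge2s$. The map from parameters to feedback is real analytic, with values in $\mathbb R^{2NKT}$. The condition $T<T_K$ says that $2NKT<a$.

Outside a closed null set, the feedback map has locally constant rank $a'<a$. By the constant rank theorem, there are local coordinates in which the feedback depends only on the first $a'$ coordinates. Fixing these fixes the decoder's output, which is then correct for only finitely many values of the other coordinates. Fubini's theorem and a countable cover show that the success set is null.

If the common angles are revealed, condition on them and repeat the argument with $a=2NKs+Kr$. This exceeds $2NKT$ exactly when $T<T_g$. $\blacksquare$

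### C. Proof of Corollary 1

Keep $\rho$ and $J$ from Appendix A. A binomial distribution has a median between the floor and the ceiling of its mean [17]. So $\Pr(J\le k)\ge1/2$ for $k=\lceil\rho L\rceil$. Therefore
$$\rho L-\mu\le2\,\mathbb E(\rho L-J)^+=\mathbb E|J-\rho L|\le\sqrt{L\rho(1-\rho)}=\frac{\rho L}{\sqrt{\nu L}}.$$

Since $\rho L$ is a multiple of $1/(\nu+1)$, we also have $k\le\rho L+\rho$. Hence
$$ks_c+Lr\le\rho L\,(T_g+s_c/L).$$
These two estimates show that (7) implies (6).

For $L=\lceil\log_{2N+1}s\rceil$, we have $n\le(2N+1)^L\le(2N+1)s$, so the cost is polynomial. Since $T_g\le3s/2$, the right side of (7) is $T_g+O(s/\sqrt{\log s})$. $\blacksquare$

### D. Proof of Corollary 2

**(a)** Fix the choices in the algorithm by a deterministic ordering, and fix gains for which the exact run succeeds. That run is a finite sequence of arithmetic operations, conjugations and zero tests, with no division by zero. Along this sequence, each computed quantity is a rational function of the real and imaginary parts of the input. Each is therefore Lipschitz near the exact input, with a common constant $C$.

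The event $\|\mathbf N\|_F\le P^{1/8}$ has probability tending to one. On it, for large $P$, each quantity changes by at most $CP^{-3/8}$. Tested zeros then stay below $P^{-1/4}$ in modulus, and the finitely many tested nonzero values stay above it. By induction, the noisy run takes the same branches as the exact run. The Lipschitz bound on the output gives the claim.

**(b)** Use the same noise matrix for every $P$. If an estimator converged in probability, a subsequence would converge almost surely. By Fubini's theorem, it would do so for some fixed noise matrix and almost all channels. Its limit would be a measurable function of the noiseless feedback that almost surely equals $\mathbf H$. This contradicts Theorem 2(b). $\blacksquare$
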